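\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Dr}{D_{\rm reg}}
\newcommand{\Do}{D_{\rm opt}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sf Optimal sampling mesh and optimal sampling design for continuous time regression with missing at random response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous time process may be observed $n$ times in order to estimate a regression operator. We determine when the observations should be taken. The covariate lives in a semi-metric space with small ball probabilities of order $r^D$, responses are missing at random, and the operator has smoothness $\beta$. The covariate and the error have mean square H\"older exponents $H$ and $\gamma$ in time. The minimax quadratic risk is shown to be $n^{-2\beta/(2\beta+s)}$, where $s=\max\{D/(2\gamma+1),\,D-2\gamma/H,\,D-2\beta\}$ for the best equispaced design and $s=\max\{0,\,D-2\gamma/H,\,D-2\beta\}$ for the best of all designs. The bounds match up to constants, or up to $n^{o(1)}$ when the maximum is tied; only the range $1<\gamma/H<\beta$ is left out of the lower bounds. Since $s<D$, well timed dependent observations are always polynomially better than independent ones, and in low dimension they give the rate $1/n$. No local average achieves this gain. An application to conditional quantiles is included.

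\bigskip
\noindent{\bf Keywords}: Continuous time processes, functional data, minimax risk, missing at random, sampling design, sampling mesh.
\end{abstract}

\section{Introduction}

Let $(X_t,Y_t,\zeta_t)_{t\in\R}$ be a continuous time process. The covariate $X_t$ belongs to a semi-metric space $(\mathcal E,d)$, the response is
\begin{equation}\label{model}
Y_t=m(X_t)+\varepsilon_t,
\end{equation}
and $\zeta_t\in\{0,1\}$ records whether $Y_t$ is available. We can afford to observe the process $n$ times, and we wish to estimate $m(x)$. If the times are $\delta,2\delta,\dots,n\delta$, which mesh $\delta$ is best? Can another design do better? And is the resulting sample worth more than $n$ independent observations?

Chaouch and La\"ib \cite{CL} study kernel estimation for such processes, following discrete time work on functional regression with missing responses \cite{FSV,LLV}. They single out the choice of mesh as a central problem. With $n$ held fixed, they locate the best mesh for their estimator by simulation, and give no theory for it.

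The literature on a whole path observed over $[0,T]$ is large. Irregular paths can yield the rate $1/T$; see \cite{CaLe,B97,BB}, and \cite{CM} for functional covariates. Sampled paths are treated in \cite{Ma,B97,BP}. In terms of the number of observations, the benchmark there is Stone's rate $n^{-2\beta/(2\beta+D)}$ for independent data in dimension $D$ \cite{St}, and a mesh is good if it preserves this rate in a short time. For the invariant density of a scalar diffusion, Amorino and Gloter \cite{AG} prove that the minimax rate is indeed the slower of $1/(n\delta)$ and Stone's rate. For regression at a fixed mesh, correlation of the errors is known to allow a better constant at the same rate \cite{XLCM,Wa,LM}.

This paper shows that Stone's rate is not the limit in model \eqref{model}, and finds the limit. Let $H$ and $\gamma$ be the H\"older exponents in time of $X$ and $\varepsilon$, and put
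\begin{equation}\label{dims}
\kappa=\frac\gamma H,\qquad
\Dr=\max\Big\{\frac D{2\gamma+1},\,D-2\kappa,\,D-2\beta\Big\},\qquad
\Do=\max\{0,\,D-2\kappa,\,D-2\beta\}.
\end{equation}
First, at the optimal mesh, which we give explicitly, $D$ is replaced in Stone's rate by $\Dr$. Second, for the best of all designs it is replaced by $\Do$. This design consists of short bursts of observations at many time scales. Equispaced sampling is therefore optimal in high dimension and polynomially suboptimal in low dimension. The upper bounds need no Markov or Gaussian structure, and no smoothness of the covariate law or of the missingness probability.

The reason for the gain is that the errors nearly cancel in $Y_t-Y_s$ when $s$ is close to $t$. We connect $m(x)$ to a wide spatial average of $m$ by a chain of such differences with increasing lags. Several earlier ideas enter this construction. The cancellation is that of common random numbers in finite difference estimation \cite{LP}. Hall and Yatchew \cite{HY} showed that direct observations of derivatives reduce the effective dimension of a regression problem. Telescoping over scales with unequal sample sizes is the principle of multilevel Monte Carlo \cite{Gi}, and joining pieces of trajectories at nearest neighbours appears in \cite{FMWE}. Here no derivative is observed or need exist, and the places visited by $X$ cannot be chosen. The last point also separates our problem from classical design with correlated errors \cite{SY}, where the regressor is time itself.

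Section \ref{s2} contains the assumptions and the estimator. The main results are stated in Section \ref{s3} and applied to conditional quantiles in Section \ref{s4}. Section \ref{s5} contains the proofs.

\section{Framework and assumptions}\label{s2}

The space $\mathcal E$ is separable, $d$ satisfies the triangle inequality, and $B(z,r)$ denotes a closed ball. Fix $x\in\mathcal E$, $r_0\in(0,1]$ and exponents $D,\beta>0$ and $H,\gamma\in(0,1)$. Write
$$\mathcal U=B(x,r_0),\qquad \mathcal F_t=\sigma(X_s:s\le t),\qquad \lambda(\tau)=(\tau\wedge1)^{-HD},$$
and let $\E_*$ denote expectation given the whole process $(X,\zeta)$.

If $\beta\le1$, the class $\M$ consists of all $m$ with $|m|\le L$ and $|m(z)-m(z')|\le L\,d(z,z')^\beta$. This is the smoothness condition of \cite{CL}. If $\beta>1$, we take $\mathcal E=\R^D$ with its Euclidean distance, and $\M$ is the ball of radius $L$ in the usual H\"older space of order $\beta$.

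\begin{itemize}
\item[(A1)] ({\bf Covariate}). There are $c_1,C_1>0$ such that:
\begin{itemize}
\item[(i)] $\PR(X_0\in B(z,r))\ge c_1r^D$ for $z\in\mathcal U$ and $r\le r_0$;
\item[(ii)] $\PR(X_{t+\tau}\in B(z,r)\mid\mathcal F_t)\le C_1r^D\lambda(\tau)$ a.s., for $z\in\mathcal E$ and $r,\tau>0$;
\item[(iii)] $\E[d(X_0,X_\tau)^2\mid X_0]\le C_1|\tau|^{2H}$ a.s.\ on $\{X_0\in\mathcal U\}$, for $|\tau|\le1$.
\end{itemize}
\item[(A2)] ({\bf Dependence and missingness}). The process $(X,\zeta)$ is stationary and absolutely regular, with coefficients that decay faster than every power. For some $p_0>0$ and all $s,t$, we have $\PR(\zeta_s=\zeta_t=1\mid X)\ge p_0$ a.s.\ on $\{X_s,X_t\in\mathcal U\}$.
\item[(A3)] ({\bf Errors}). There is $C_2>0$ such that, almost surely:
\begin{itemize}
\item[(i)] $\E_*\varepsilon_t=0$ and $\E_*\varepsilon_t^2\le C_2$;
\item[(ii)] $\E_*(\varepsilon_t-\varepsilon_s)^2\le C_2\{|t-s|^{2\gamma}+d(X_s,X_t)^{2\kappa}\}$;
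\item[(iii)] $\E_*(\sum_i\xi_i)^2\le C_2\sum_i\E_*\xi_i^2$ for finite sums over integers $i$, where $\xi_i$ is any finite linear combination of the $\varepsilon_t$ with $i\le t\le i+2$.
\end{itemize}
\item[(A4)] ({\bf Errors in the lower bounds}). The process $\varepsilon$ is centred, stationary, Gaussian and independent of $(X,\zeta)$. Its spectral density lies between two positive multiples of $(1+\omega^2)^{-\gamma-1/2}$.
\end{itemize}

A \emph{design} is a set $S\subset\R$ of at most $n$ times. Its minimax risk is
$$\Risk(S)=\inf_{\widehat m}\sup_{m\in\M}\E(\widehat m-m(x))^2,$$
where $\widehat m$ ranges over functions of $(X_t,\zeta_t,\zeta_tY_t)_{t\in S}$. We write
$$\Risk_n(\delta)=\Risk(\{\delta,\dots,n\delta\}),\qquad r_n(s)=n^{-2\beta/(2\beta+s)}.$$
All bounds are asserted for large $n$. The positive constants $c,C$ may change from line to line. They may depend on the quantities fixed above and on fixed exponents in the statements, but not on $n$, $m$ or $S$.

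\subsection{Comments on the assumptions}

Conditions (A1)(i)--(ii) describe a functional variable of fractal order $D$ in the sense of \cite{FV}. Part (ii) is a conditional small ball bound of the kind used in \cite{CL}, with the dependence on the lag made explicit. A stationary Ornstein--Uhlenbeck process in $\R^D$ satisfies (A1) with $H=1/2$ and mixes exponentially. Every $H\in(0,1)$ is obtained from $D$ independent copies of the Gaussian moving average $\int_{t-1}^t(t-u)^{H-1/2}(1-t+u)\,dW_u$. Its increment variance and its prediction variance at lag $\tau\le1$ are both of order $\tau^{2H}$. The conditions pass to bi-Lipschitz images of these processes in any function space, with $\mathcal E$ taken to be the image. The curves in the second simulation of \cite{CL} are of this type, with $D=1$ and $H=1/2$.

The missingness condition in (A2) covers indicators that are conditionally independent with success probability $p(X_t)$ bounded below. It also covers outages of positive duration. The missing at random assumption is used through $\E_*\varepsilon_t=0$.

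The second term in (A3)(ii) allows heteroscedastic errors and the generalized responses of Section \ref{s4}. The error $W_t-W_{t-1}$ in the first simulation of \cite{CL} satisfies (A3) with $\gamma=1/2$. Condition (A4) holds for Mat\'ern errors, and in particular for Ornstein--Uhlenbeck errors with $\gamma=1/2$.

Condition (A4) implies (A3). Parts (i) and (ii) are immediate from the spectral density. For (iii), the standard deviation of $\sum c_t\varepsilon_t$ is comparable to the norm of $f\mapsto\sum c_tf(t)$ on the Sobolev space of order $\gamma+1/2$. So (iii) follows by duality from $\sum_i\|\varphi(\cdot-i)f\|^2\le C\|f\|^2$, where $\varphi$ is a smooth cut-off equal to one on $[0,2]$. This inequality is clear for orders $0$ and $2$ and holds in between by interpolation.

\subsection{The relay estimator}\label{est}

We start with a unit weight at $x$ and hand it to nearby observations. The weight then travels along the path for a short time, while a difference of responses records the change in $m$. It is handed to fresh nearby observations and travels again, for longer. When it has spread widely enough, we average the responses themselves.

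\medskip\noindent{\bf Layout.} There are stages $j=0,\dots,J$. Stage $j$ has $k_j$ \emph{groups}, and each group has $M_j$ \emph{runs}. A run consists of $2\ell_j$ equispaced sampling times with step $\delta_j$. Different runs occupy disjoint time intervals. The first $\ell_j$ times of a run are its \emph{departure times}. A group thus has $N_j=M_j\ell_j$ departure times, and $\T_j$ denotes the set of all those of stage $j$.

Fix an integer $b\ge1$. For $j<J$ choose a multiple $\sigma_j$ of $\delta_j$ with $\eta_j:=b\sigma_j\le\min(1,\ell_j\delta_j)$, and put $\eta_J=1$. With $C_*=(2C_1)^{1/2}$, define for $t\in\T_j$, $j<J$,
$$G(t)=\{s=t+i\sigma_j:\ 1\le i\le b,\ \zeta_s=1,\ d(X_t,X_s)\le C_*\eta_j^H\}.$$
A time $t\in\T_j$ is \emph{usable} if $\zeta_t=1$ and, when $j<J$, $|G(t)|\ge p_0b/4$. This depends only on the run of $t$.

\medskip\noindent{\bf Local weights.} Choose $\theta_j\le\theta_0$, where $\theta_0<1$ is a small constant, and set $h_j=N_j^{-1/D}/\theta_j$. To a point $z$ and a radius $r$ we attach \emph{target balls}. If $\beta\le1$ there is only one, $B(z,\theta_jr)$. If $\beta>1$ they are $B(z+rv_i,\theta_jr)$, where $v_1=0,v_2,\dots$ is a fixed finite subset of the unit ball that is unisolvent for polynomials of degree less than $\beta$.

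For a group $g$ of stage $j$, call $r$ \emph{successful} if each target ball contains $X_t$ for some usable $t\in g$. Let $R_g(z)$ be the smallest successful radius in the grid
$$\{h_j,2h_j,4h_j,\dots\}\cap(0,1/\log n].$$
Select the earliest such $t$ in each target ball. Give it weight $w_t(z)=1$ if $\beta\le1$, and its Lagrange interpolation weight at $z$ if $\beta>1$. The other times in $g$ get weight zero. If no grid radius is successful, set $R_g(z)=1$ and let all the weights vanish.

Lagrange weights are smooth functions of the nodes, and they equal $(1,0,\dots,0)$ at the nodes $z+rv_i$. Hence, for small $\theta_0$ and by Taylor's formula,
\begin{equation}\label{stencil}
\begin{gathered}
\sum_{t\in g}|w_t(z)|\le1+C\theta_j\le2,\qquad
\Big|\sum_{t\in g}w_t(z)m(X_t)-m(z)\Big|\le CR_g(z)^\beta\quad(m\in\M),\\
w_t(z)\ne0\ \Longrightarrow\ d(z,X_t)\le2R_g(z)\le2/\log n.
\end{gathered}
\end{equation}

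\noindent{\bf Estimator.} Define finitely supported signed measures $\nu_j$ and weights $A_t$ by $\nu_0(f)=f(x)$ and
$$A_t=\frac1{k_j}\int w_t(z)\,\nu_j(dz)\quad(t\in\T_j),\qquad
\nu_{j+1}(f)=\sum_{t\in\T_j}\frac{A_t}{|G(t)|}\sum_{s\in G(t)}f(X_s).$$
Times that are not usable have $A_t=0$ and are omitted from such sums. Put
\begin{equation}\label{relay}
\widetilde m=\sum_{j<J}\sum_{t\in\T_j}\frac{A_t}{|G(t)|}\sum_{s\in G(t)}(Y_t-Y_s)+\sum_{t\in\T_J}A_tY_t.
\end{equation}
Only available responses appear here. The \emph{relay estimator} $\widehat m$ is $\widetilde m$ truncated to $[-L,L]$. It attains all the upper bounds below. Its tuning, given in Proposition \ref{tune}, uses the constants in the assumptions and no other knowledge of the law of the process.

\section{Main results}\label{s3}

Conditions (A1)--(A3) are in force throughout, and $\iota>0$ is an arbitrary fixed number. A maximum in \eqref{dims} is called \emph{strict} if only one of its three entries attains it. Two of the lower bounds require
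\begin{equation}\label{range}
\kappa\le1\quad\text{or}\quad\beta\le\kappa.
\end{equation}
This always holds when $\beta\le1$, and it holds for every $\beta$ when $\gamma\le H$.

\subsection{Equispaced sampling}

Define
$$\rho_n(\delta)=\frac1{1+n\delta}+\Big(\frac{(\delta\wedge1)^{2\gamma}}n\Big)^{\frac{2\beta}{2\beta+D}}+n^{-2\beta/D},
\qquad a_0=\frac1{H\{D+2(\beta-\kappa)_+\}}.$$
The first term is the cost of a short observation period. The second is Stone's rate with the error variance replaced by the variance of one error increment. The third is the cost of the gaps between $n$ points in space.

\begin{theorem}[{\bf Risk at a given mesh}]\label{T1}
If $\delta=n^{-a}$ with $0<a<1$ and $a\le a_0$, then $\Risk_n(\delta)\le Cn^\iota\rho_n(\delta)$. Under (A4), $\Risk_n(\delta)\ge c\rho_n(\delta)$ for every $\delta>0$.
\end{theorem}

\begin{theorem}[{\bf Optimal mesh}]\label{T2}
Let
$$\delta^\star=n^{-a^\star},\qquad a^\star=\frac{D-\Dr}{2\gamma(2\beta+\Dr)}.$$
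\begin{itemize}
\item[(i)] We have $\Risk_n(\delta^\star)\le Cn^\iota r_n(\Dr)$. If the maximum defining $\Dr$ is strict, the factor $n^\iota$ can be omitted, provided $a^\star$ is slightly increased in the case $\Dr=D-2\beta$.
\item[(ii)] Under (A4) and \eqref{range}, $\inf_{\delta>0}\Risk_n(\delta)\ge c\,r_n(\Dr)$.
\end{itemize}
\end{theorem}

\subsection{Arbitrary sampling designs}

\begin{theorem}[{\bf Optimal design}]\label{T3}\leavevmode
\begin{itemize}
\item[(i)] There is an explicit design $S$ with $|S|\le n$ and $\Risk(S)\le Cn^\iota r_n(\Do)$. If the maximum defining $\Do$ is strict, the factor $n^\iota$ can be omitted.
\item[(ii)] Under (A4) and \eqref{range}, every design with $|S|\le n$ has $\Risk(S)\ge c\,r_n(\Do)$. This remains true for random designs independent of the process, and even if the whole path of $X$ is known and no sampled response is missing.
\end{itemize}
\end{theorem}

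Comparing the two maxima in \eqref{dims} gives the following.

\begin{corollary}\label{cor}
Assume (A4) and \eqref{range}. Equispaced sampling attains the best exponent among all designs if and only if
$$D\ge(2+1/\gamma)\min(\beta,\kappa).$$
The rate $1/n$ is attainable if $D<2\min(\beta,\kappa)$, and is not if $D>2\min(\beta,\kappa)$. It is never attained by equispaced sampling.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{|l|ccccc|}
\hline
$D$&1&2&3&4&6\\ \hline
Independent observations&$4/5$&$2/3$&$4/7$&$1/2$&$2/5$\\
Optimal mesh&$8/9$&$4/5$&$8/11$&$2/3$&$1/2$\\
Optimal design&$1$&$1$&$4/5$&$2/3$&$1/2$\\ \hline
\end{tabular}
\caption{Exponent of $1/n$ in the minimax risk for $\beta=2$ and $H=\gamma=1/2$.}
\end{table}

For instance, take $D=1$, $H=\gamma=1/2$ and $\beta>1/2$. The optimal mesh is $n^{-1/(4\beta+1)}$ and gives the risk $n^{-4\beta/(4\beta+1)}$. By Theorem \ref{T1}, no mesh of another order does as well. The optimal design gives the risk $1/n$.

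\subsection{Comparison with kernel estimators}

A \emph{local average} is an estimator $\sum_{t\in S}W_tY_t$ whose weights are nonnegative functions of $(X,\zeta)$ that sum to one, or else all vanish. The sampled kernel estimator of \cite{CL} is an example.

\begin{proposition}\label{avg}
Assume (A4) with a nonnegative covariance function. For every design with $|S|\le n$, every local average has maximal risk at least $c\,r_n(D)$ over $\M$.
\end{proposition}

\begin{remark}\label{rem}
(i) Theorems \ref{T1}--\ref{T3} also hold for the integrated risk $\E\int_{B(x,r_0/2)}(\widehat m-m)^2\,d\PR_{X_0}$, the type of criterion by which the mesh is selected in \cite{CL}. For either risk, missingness satisfying (A2) affects only the constants.

(ii) Two features of the model are necessary for these results. If $\PR(X_0\in B(x,r))$ decays faster than every power of $r$, then no design gives a polynomial rate. If the errors contain an independent Gaussian white component of fixed variance, then no design beats Stone's rate.

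(iii) We do not determine the exact order when a maximum is tied, nor whether the upper bounds are always sharp when $1<\kappa<\beta$. Sampling times chosen sequentially from the data are not considered.
\end{remark}

\section{Application to conditional quantiles}\label{s4}

The gain does not depend on the error being additive. Let $Y_t\in[0,1]$ have conditional distribution function $F(y|z)$ and conditional quantiles $q_u(z)$. Suppose that $Y_t=q_{U_t}(X_t)$, where $U$ is a stationary process with uniform marginals, independent of $(X,\zeta)$. Let $\widehat F(y|x)$ be the relay estimator computed from the responses $\mathbf 1\{Y_t\le y\}$. As in \cite{CFG}, put
$$\widehat q_u(x)=\int_0^1\mathbf 1\{\widehat F(y|x)<u\}\,dy.$$

\begin{corollary}\label{quant}
Assume (A1), (A2), $2\kappa\le\min(\beta,1)$ and $F(y|\cdot)\in\M$ for all $y$. Suppose that the maximal correlation coefficients of $U$ at integer lags are summable, and that $\sup_u\PR(U_s\le u<U_t)\le C|t-s|^{2\gamma}$. Then, with the design of Theorem \ref{T3},
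$$\sup_y\E\{\widehat F(y|x)-F(y|x)\}^2+\E\Big(\int_0^1|\widehat q_u(x)-q_u(x)|\,du\Big)^2\le Cn^\iota r_n(\Do).$$
With the mesh $\delta^\star$, the same holds with $\Dr$ in place of $\Do$.
\end{corollary}

If $U$ is the probability transform of an Ornstein--Uhlenbeck process, we may take $\gamma=1/4$. For $H=1/2$ and $\beta\ge1$ this gives $\Do=(D-1)_+$. With a one-dimensional covariate, the conditional law is then estimated with risk $n^{-1+\iota}$. Corollary \ref{quant} is an upper bound only.

\section{Proofs}\label{s5}

\subsection{Risk of the relay estimator}

We consider layouts with at most $n$ sampling times that satisfy two conditions.
\begin{itemize}
\item[(L1)] $J\le C\sqrt{\log n}$, $\ \sum_j\theta_j\le C$, $\ C_*\sum_{j<J}\eta_j^H\le r_0/4$, $\ h_j\le n^{-c}$, $\ M_j\ge n^c$, and distinct runs are at least $n^c$ apart.
\item[(L2)] For every stage, either (a) $N_j\delta_j^\alpha\ge c$ for a fixed $\alpha>1$ with $\alpha\ge HD$, or (b) $(\ell_j-1)\lambda(\delta_j)\le n^{-c}N_j$.
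\end{itemize}
By \eqref{stencil}, the total variations satisfy $\|\nu_{j+1}\|\le\sum_{t\in\T_j}|A_t|\le(1+C\theta_j)\|\nu_j\|$. Stage $j$ moves mass by at most $2/\log n+C_*\eta_j^H$. So (L1) gives, deterministically,
\begin{equation}\label{mass}
\|\nu_j\|\le C,\qquad \operatorname{supp}\nu_j\subset B(x,r_0/2).
\end{equation}
Define
$$\mathcal B_j=\frac1{k_j}\sum_g\int R_g(z)^\beta\,|\nu_j|(dz),\qquad
\Pi_j=\sum_{s,t\in\T_j,\ |s-t|\le1}|A_s||A_t|,$$
where $g$ runs over the groups of stage $j$.

\begin{lemma}\label{cond}
For every $m\in\M$,
\begin{equation}\label{condrisk}
\E_*(\widehat m-m(x))^2\le C\Big(\sum_j\mathcal B_j\Big)^2+C\sum_j\eta_j^{2\gamma}\Pi_j.
\end{equation}
\end{lemma}

\begin{proof}
Truncation can only reduce the error. The conditional bias of \eqref{relay} telescopes:
$$\E_*\widetilde m-m(x)=\sum_{j=0}^J\Big\{\sum_{t\in\T_j}A_tm(X_t)-\nu_j(m)\Big\}.$$
By \eqref{stencil}, the $j$th term is at most $C\mathcal B_j$ in absolute value.

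Let $\xi_i$ collect the error terms in \eqref{relay} whose departure time lies in $[i,i+1)$. These belong to a single stage $j$ and involve only times in $[i,i+2]$. For $s\in G(t)$, (A3)(ii) gives $\E_*(\varepsilon_t-\varepsilon_s)^2\le C\eta_j^{2\gamma}$. For $j=J$ we use (A3)(i) instead. Hence $\E_*\xi_i^2\le C\eta_j^{2\gamma}(\sum_{t\in[i,i+1)}|A_t|)^2$. Condition (A3)(iii) is a property of the conditional covariance matrix, so it applies to coefficients that depend on $(X,\zeta)$. It gives the second term of \eqref{condrisk}.
\end{proof}

The right side of \eqref{condrisk} is a function of the sampled values of $(X,\zeta)$, and it is bounded by $C\log n$. If $K$ blocks of an absolutely regular process are at least $\tau$ apart, their joint law differs in total variation from the product of their laws by at most $K$ times the mixing coefficient at $\tau$ (see \cite{Yu}). By (A2) and (L1), we may therefore take the runs to be independent, at an additive cost $o(1/n)$. \emph{We do so for the rest of this subsection.}

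Let $K_j(z,z')=(1+d(z,z')/h_j)^{-D-1}$. Summing (A1)(ii) over dyadic annuli gives
\begin{equation}\label{int}
\E[K_j(Z,X_t)\mid\text{sampled values of $X$ up to time }t-\tau]\le Ch_j^D\lambda(\tau)
\end{equation}
for a fixed point $Z$. By separability, $Z$ may also be a function of the conditioning variables. Independence of the runs preserves this bound.

\begin{lemma}\label{search}
Let $g$ be a group of stage $j$ and $z,z'\in B(x,r_0/2)$. Then $\E R_g(z)^{2\beta}\le Ch_j^{2\beta}$. Moreover, if $s,t\in\T_j$ and $\Psi\ge0$ depends only on the runs of $s$ and $t$, then
\begin{equation}\label{dom}
\E[\,|w_t(z)||w_s(z')|\Psi\,]\le C\,\E[K_j(z,X_t)K_j(z',X_s)\Psi].
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $j$. Suppose that $X_t\in B(x,3r_0/4)$. By (A1)(iii), Markov's inequality and (A2), each event $\{\zeta_t=1,\ t+i\sigma\in G(t)\}$ has probability at least $p_0/2$ given $X_t$. The variable $\zeta_t|G(t)|/b$ thus lies in $[0,1]$ and has conditional mean at least $p_0/2$. So $t$ is usable with conditional probability at least $p_0/4$. At the last stage this is immediate from (A2).

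Fix a grid radius $r$ and one of its target balls. This ball lies in $B(x,3r_0/4)$. Put $v=N(\theta r)^D=(r/h)^D$, so that $1\le v\le n$. In one run keep every $e$th departure time, where $1\le e\le\ell$. This leaves $\ell'=\lceil\ell/e\rceil$ times. Let $Z$ count those that are usable and have $X_t$ in the ball. By (A1)(i)--(ii),
$$\E Z\ge c\ell'\frac vN,\qquad \E Z^2\le C\ell'\frac vN\Big(1+\frac vN\Lambda\Big),\qquad \Lambda=\sum_{1\le l<\ell'}\lambda(le\delta).$$
Since $\PR(Z>0)\ge(\E Z)^2/\E Z^2$, we obtain
$$M\,\PR(Z>0)\ge c\min\{v/e,\ M\ell'/\Lambda\}.$$
Under (L2)(b), take $e=1$. The minimum is then at least $\min(v,n^c)$. Under (L2)(a), take $e=\min(\ell,\lceil\sqrt v\rceil)$, so that $v/e\ge\sqrt v/2$. If $e=\ell$, then $\Lambda=0$. Otherwise $\Lambda\le C(e\delta)^{-\alpha}+\ell'$, and
$$M\ell'/\Lambda\ge c\min(N\delta^\alpha e^{\alpha-1},M)\ge c\min(v^{(\alpha-1)/2},n^c).$$
In every case $M\,\PR(Z>0)\ge cv^c$.

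Now delete at most two specified runs from $g$, and let $R_g^-(z)\ge R_g(z)$ be the radius computed from the remaining ones. By independence, $r$ is then unsuccessful with probability at most $C\exp\{-c(r/h)^c\}$. If $2<u\le1/h$, the largest grid radius below $uh$ satisfies
$$r/h\ge\tfrac12\min\{u,1/(h\log n)\}\ge\tfrac12\sqrt u,$$
because $h\le n^{-c}$. Since $R_g^-\le1$, it follows that
$$\PR(R_g^-(z)\ge uh)\le C\exp(-cu^c)\qquad\text{for all }u\ge0.$$
This proves the moment bound.

For \eqref{dom}, delete the runs of $t$ and $s$ from their groups $g$ and $g'$, which may coincide. By \eqref{stencil},
$$|w_t(z)||w_s(z')|\le4\cdot\mathbf 1\{2R_g^-(z)\ge d(z,X_t)\}\,\mathbf 1\{2R_{g'}^-(z')\ge d(z',X_s)\}.$$
Condition on the deleted runs, of which both radii are independent. The probability that both events occur is at most the geometric mean of their probabilities. The tail bound finishes the proof.
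\end{proof}

The next lemma measures how quickly the weight spreads. Put $\pi_j=\E\Pi_j$ and
$$\Gamma_j=\frac1{k_jN_j}\sum_{0\le l<\ell_j,\ l\delta_j\le1}\lambda(l\delta_j\vee\sigma_{j-1}),\qquad1\le j\le J.$$

\begin{lemma}\label{spread}
We have $\pi_0\le C/k_0$ and, for $1\le j\le J$,
$$\pi_j\le C(\theta_{j-1}\theta_j)^{-2D}\Big\{\Gamma_j+\frac{\pi_{j-1}}{b\,k_j}\Big\}.$$
\end{lemma}

\begin{proof}
Introduce the deterministic symmetric function
$$\Phi_j(z,z')=k_j^{-2}\sum_{s,t\in\T_j,\ |s-t|\le1}\E[K_j(z,X_t)K_j(z',X_s)].$$
Stage $j$ is independent of $\nu_j$. So \eqref{mass} and \eqref{dom} give
\begin{equation}\label{pi}
\pi_j\le C\,\E\iint\Phi_j(z,z')\,|\nu_j|(dz)\,|\nu_j|(dz').
\end{equation}

We need three bounds. By \eqref{int}, the expectation in the definition of $\Phi_j$ is at most $Ch_j^D$ if $s=t$, and at most $Ch_j^{2D}\lambda(|s-t|)$ otherwise. Times within distance one lie in the same run. Under either part of (L2), the sum of $\lambda(l\delta_j)$ over $1\le l<\ell_j$ with $l\delta_j\le1$ is at most $CN_j$. Since $N_jh_j^D=\theta_j^{-D}$, we get
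\begin{equation}\label{P1}
\sup\Phi_j\le C\theta_j^{-2D}/k_j.
\end{equation}
Each pair with $|s-t|>1$ contributes at most $Ch_j^{2D}$. Adding these pairs gives
\begin{equation}\label{P2}
k_j^{-2}\sum_{s,t\in\T_j}\E[K_j(z,X_t)K_j(z',X_s)]\le C\theta_j^{-2D}.
\end{equation}
Finally, let $Z'$ be a random point whose law gives mass at most $C\lambda(\sigma_{j-1})r^D$ to every ball of radius $r$. Integrating over $Z'$ first bounds each expectation in $\E\Phi_j(z,Z')$ by $Ch_j^{2D}\lambda(\sigma_{j-1})$. Taking the better of this and the previous bound for each pair, we obtain
\begin{equation}\label{P3}
\sup_z\E\,\Phi_j(z,Z')\le C\theta_j^{-2D}\Gamma_j.
\end{equation}

The bound on $\pi_0$ follows from \eqref{pi} and \eqref{P1}. For $j\ge1$, write $\sigma=\sigma_{j-1}$. Usable times have $|G(t)|\ge p_0b/4$, so \eqref{pi} yields
$$\pi_j\le\frac C{b^2}\sum_{s,t\in\T_{j-1}}\ \sum_{i,i'=1}^b\E\big[|A_t||A_s|\,\Phi_j(X_{t'},X_{s'})\big],\qquad t'=t+i\sigma,\quad s'=s+i'\sigma.$$

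Consider first the terms with $|t'-s'|<\sigma$. They have $|t-s|\le b\sigma\le1$, and for given $t,s,i$ there are at most two values of $i'$. By \eqref{P1}, they contribute at most $C\theta_j^{-2D}\pi_{j-1}/(bk_j)$.

For the other terms, condition on $\nu_{j-1}$ and apply \eqref{dom} at stage $j-1$ with $\Psi=\Phi_j(X_{t'},X_{s'})$. Each term is then at most
$$\frac C{k_{j-1}^2}\iint\E\big[K_{j-1}(z,X_t)K_{j-1}(z',X_s)\Phi_j(X_{t'},X_{s'})\big]\,|\nu_{j-1}|(dz)\,|\nu_{j-1}|(dz').$$
By symmetry suppose that $s'\ge t'+\sigma$. Then $t$, $s$ and $t'$ are all at most $s'-\sigma$. By (A1)(ii), the bound \eqref{P3} applies to $Z'=X_{s'}$ conditionally on $(X_t,X_s,X_{t'})$. We may thus replace $\Phi_j$ by $C\theta_j^{-2D}\Gamma_j$. Now sum over $s,t$ using \eqref{P2} at stage $j-1$, and use \eqref{mass}. The total is at most $C(\theta_{j-1}\theta_j)^{-2D}\Gamma_j$.
\end{proof}

Put $V_j=\eta_j^{2\gamma}\pi_j$. Lemma \ref{search}, \eqref{mass} and Jensen's inequality give $\E\mathcal B_j^2\le Ch_j^{2\beta}$. Hence, for the original process,
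\begin{equation}\label{master}
\sup_{m\in\M}\E(\widehat m-m(x))^2\le C\Big(\sum_jh_j^\beta\Big)^2+C\sum_jV_j+\frac Cn.
\end{equation}

\subsection{Choice of the layout}

\begin{proposition}\label{tune}
Let $N=n^\mu$ with $0<\mu\le1$.
\begin{itemize}
\item[(i)] Let $\delta=n^{-a}$ with $0<a<1$. Suppose that $N\ge\delta^{-\alpha}$ for some $\alpha>1$ with $\alpha\ge HD$. Then
$$\Risk_n(\delta)\le CN^{-2\beta/D}+Cn^\iota\Big(\frac{\delta^{2\gamma}N}n+\frac1{n\delta}\Big).$$
\item[(ii)] There is a design with $|S|\le n$ and
$$\Risk(S)\le CN^{-2\beta/D}+Cn^\iota\Big(\frac{N^{1-2\kappa/D}}n+\frac1n\Big).$$
\end{itemize}
If $\mu<1$, the factor $n^\iota$ can be omitted in (i) when $\alpha\ne2\gamma+1$, and in (ii) when $D\ne2\kappa$.
\end{proposition}

\begin{proof}
We shall use two sequences of lags $\sigma_0<\dots<\sigma_{J-1}$. In the first, $J$ is bounded and $b$ is a small power of $n$. The second is used only when $\mu<1$, and has $J\asymp\sqrt{\log n}$ and $b=1$.

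\emph{Sizes of the stages.} Put $u_j=\min(j,J-j)$ and $\theta_j=\theta_02^{-u_j}$. Given the run lengths below, choose the integers $M_j$ and $k_j$ so that
$$N_j\asymp N4^{Du_j},\qquad k_j\asymp\frac nN\,2^{-(2D+1)u_j},\qquad3\sum_jk_jN_j\le n.$$
This is possible because $k_jN_j\asymp n2^{-u_j}$ and $\sum_j2^{-u_j}\le4$. Rounding $k_j$ is harmless, since either $J$ is bounded, or $\mu<1$ and $2^J=n^{o(1)}$. Then $h_j\asymp N^{-1/D}2^{-u_j}$, so the first term of \eqref{master} is at most $CN^{-2\beta/D}$.

\emph{Runs for (i).} Take $\delta_j=\delta$ and $\ell_j=\lceil\delta^{-(1+\alpha)/2}\rceil$, and discard $\ell_j$ grid times after each run. The gaps between runs and the numbers $M_j$ are at least $c\delta^{(1-\alpha)/2}$, and (L2)(a) holds. For $\delta\le\sigma\le1$ we have $\sum_{l\ge0}(l\delta\vee\sigma)^{-\alpha}\le C\sigma^{1-\alpha}/\delta$. Put $\chi=\alpha-1$ and $T=n\delta$.

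\emph{Runs for (ii).} Define $\delta$ by $\delta^{-HD}=N/b^2$. Take $\delta_j=\sigma_j$ and $\ell_j=b$ for $j<J$, and $\delta_J=\ell_J=1$. Place the runs $n$ time units apart, and let $S$ be their union. Since $(b-1)\lambda(\sigma)\le(b-1)N/b^2$ for $\sigma\ge\delta$, (L2)(b) holds both when $b=1$ and when $b$ is a power of $n$. Also $M_j\ge cN/b$. Put $\chi=HD$ and $T=n$.

\emph{The recursion.} In both cases we take $\sigma_0=\delta$, and we have
$$\Gamma_j\le C2^{u_j}b\,\sigma_{j-1}^{-\chi}/T,\qquad\delta^{-\chi}/T\le N/n.$$
Set $W=\delta^{2\gamma}N/n+1/T$. Considering the two signs of $2\gamma-\chi$ separately, we find
$$\sigma^{2\gamma-\chi}/T\le W\max(\delta/\sigma,\sigma)^{|2\gamma-\chi|},\qquad\delta\le\sigma\le1.$$
With $\omega_j=\eta_j/\eta_{j-1}\ge1$, Lemma \ref{spread} and $2\gamma<2$ now give $V_0\le Cb^2W$ and
\begin{equation}\label{rec}
V_j\le C2^{Cu_j}\omega_j^2\Big\{b^3W\max(\delta/\sigma_{j-1},\sigma_{j-1})^{|2\gamma-\chi|}+\frac N{nb}V_{j-1}\Big\}.
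\end{equation}

\emph{First sequence.} Let $Q=\lceil n^{\iota'}\rceil$ for a small $\iota'>0$, and take $b=Q^2$ and $\sigma_j=\delta Q^j$. Choose $J$ so that $Q^{-2}<\eta_{J-1}\le Q^{-1}$. Then $J$ is bounded and (L1) holds. We have $\omega_j=Q$ for $j<J$ and $\omega_J\le Q^2$. So \eqref{rec} gives
$$V_j\le C(Q^8W+V_{j-1})\quad(j<J),\qquad V_J\le C(Q^{10}W+Q^2V_{J-1}).$$
Hence $\sum_jV_j\le CQ^{10}W$. In case (ii), $\delta^{2\gamma}=b^{4\kappa/D}N^{-2\kappa/D}$. Taking $\iota'$ small enough proves both displayed bounds.

\emph{Second sequence.} Suppose that $\mu<1$ and $\chi\ne2\gamma$, and take $b=1$. Fix $\eta_*\in(0,1)$ with $C_*\eta_*^H/(1-2^{-H})\le r_0/4$. Let $P$ be the largest integer with $\delta2^P\le\eta_*$, and put $I=\lfloor\sqrt P\rfloor$ and $J=2I$. Define
$$\sigma_j=2^{u_j}\sigma_{j-1}\quad(1\le j<J,\ j\ne I),\qquad\sigma_I=2^{I+P-I^2}\sigma_{I-1}.$$
Since $\sum_{j=1}^{J-1}u_j=I^2$, we have $\sigma_{J-1}=\delta2^P$, and (L1) holds. As $0\le P-I^2\le2I$,
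$$\omega_j\le C8^{u_j},\qquad\max(\delta/\sigma_{j-1},\sigma_{j-1})\le2^{-u_j(u_j-1)/2}\qquad(1\le j\le J).$$
The coefficient of $V_{j-1}$ in \eqref{rec} is at most $n^{\mu-1+o(1)}\le1/2$. The other term is at most $CW2^{Cu_j-cu_j^2}$, and its sum over $j$ is at most $CW$. Therefore $\sum_jV_j\le CW$, which removes the factor $n^\iota$.
\end{proof}

\subsection{Lower bounds}

In this subsection (A4) holds, and $\Sigma$ is the covariance matrix of $(\varepsilon_t)_{t\in S}$. The following bound is uniform over all configurations of sampling times, however clustered.

\begin{lemma}\label{interp}
Let $|S|\le n$. Let $F=(F_t)_{t\in S}$ be a random vector with $\E F_t^2\le v$ and $\E(F_t-F_s)^2\le v|t-s|^{2\gamma}$ for all $s,t\in S$. Then $\E[F^\top\Sigma^{-1}F]\le Cnv$.
\end{lemma}

\begin{proof}
Let $f$ be continuous, piecewise linear, compactly supported and equal to $F$ on $S$. Fourier inversion and the Cauchy--Schwarz inequality give
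$$(y^\top F)^2\le C\,y^\top\Sigma y\int|\widehat f(\omega)|^2(1+\omega^2)^{\gamma+1/2}d\omega\qquad(y\in\R^S).$$
By Plancherel's identity it follows that
\begin{equation}\label{sob}
F^\top\Sigma^{-1}F\le C\int f^2+C\int_0^\infty\!\!\int_\R\frac{|f(t+u)-2f(t)+f(t-u)|^2}{u^{2\gamma+2}}\,dt\,du.
\end{equation}

Add knots with value zero at $\min S-1$ and $\max S+1$, and at distance one from each end of every gap of $S$ longer than $3$. There are now at most $3n$ knots, and their values still satisfy the hypotheses. Let $f$ interpolate them linearly and vanish outside. Its support has measure at most $3n$, so $\E\int f^2\le3nv$.

The second difference in \eqref{sob} vanishes if $[t-u,t+u]$ contains no knot. Otherwise, call an interval between consecutive knots \emph{inner} if both its ends lie in $[t-u,t+u]$, and \emph{partial} if exactly one does. There are at most two partial intervals. Between the extreme knots of $[t-u,t+u]$, an increment of $f$ is a convex combination of differences of values at those knots. On an interval of length $g$, the slope of $f$ has second moment at most $vg^{2\gamma-2}$. The expected numerator in \eqref{sob} is therefore at most
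$$Cv\Big\{\Big(\sum_{\rm inner}g\Big)^{2\gamma}+\sum_{\rm partial}(g\wedge u)^2g^{2\gamma-2}\Big\}.$$
Let $\gamma'=\min(1,2\gamma)$. Since $\sum_{\rm inner}g\le2u$, subadditivity gives
$$\Big(\sum_{\rm inner}g\Big)^{2\gamma}\le(2u)^{2\gamma}\sum_{\rm inner}\Big(\frac g{2u}\Big)^{\gamma'}.$$

Fix an interval of length $g$. It is inner only if $u\ge g/2$, and then for a set of $t$ of measure at most $2u$. It is partial for a set of $t$ of measure at most $4(g\wedge u)$. Its contribution to the expected double integral is thus at most
$$Cv\int_{g/2}^\infty\Big(\frac gu\Big)^{\gamma'}\frac{du}u+Cv\int_0^\infty(g\wedge u)^3g^{2\gamma-2}\frac{du}{u^{2\gamma+2}}.$$
Both integrals are finite and independent of $g$. There are at most $3n$ intervals, which proves the lemma.
\end{proof}

\begin{proposition}\label{lower}
For every design with $|S|\le n$ we have $\Risk(S)\ge c(n^{-1}+n^{-2\beta/D})$. If $\kappa\le1$ and $D>2\kappa$, we also have $\Risk(S)\ge c\,r_n(D-2\kappa)$. For every $\delta>0$, $\Risk_n(\delta)\ge c\rho_n(\delta)$.
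\end{proposition}

\begin{proof}
Reveal the whole of $(X,\zeta)$ and all the responses on $S$. We compare $m=0$ with an alternative $m_1\in\M$. If the two laws of the data have Kullback--Leibler divergence at most $C$, or total variation distance at most $1/2$, then the minimax risk is at least $c\,m_1(x)^2$ \cite[Theorem 2.2]{Ts}. The divergence equals $\frac12\E[F^\top\Sigma^{-1}F]$, where $F_t=m_1(X_t)$.

Take first a constant $m_1$. Lemma \ref{interp} bounds the divergence by $Cnm_1^2$, which gives the lower bound $c/n$. For an equispaced design, apply \eqref{sob} to the function equal to $m_1$ on $[0,n\delta]$ with ramps of length one. The divergence is at most $C(1+n\delta)m_1^2$, which gives $c/(1+n\delta)$.

Next take $m_1(z)=ch^\beta\varphi(d(x,z)/h)$ with $h\le r_0$. Here $\varphi$ is smooth, equals one on $[0,1/2]$ and vanishes on $[1,\infty)$. This function belongs to $\M$ and has Lipschitz constant at most $Ch^{\beta-1}$. The difference $F_t-F_s$ vanishes unless $X_s$ or $X_t$ lies in $B(x,h)$. Conditioning on that variable and using (A1)(ii)--(iii), we get
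\begin{equation}\label{bump}
\E F_t^2\le Ch^{2\beta+D},\qquad\E(F_t-F_s)^2\le Ch^{2\beta+D}\min\{1,|t-s|^{2H}/h^2\}.
\end{equation}
We obtain the lower bound $ch^{2\beta}$ for each of three choices of $h$.
\begin{itemize}
\item Let $h=cn^{-1/D}$. With probability at least $1/2$ no sampled covariate lies in $B(x,h)$. The total variation distance is then at most $1/2$.
\item Let $\kappa\le1$ and $D>2\kappa$. Since $\min(1,y)\le y^\kappa$, Lemma \ref{interp} applies with $v=Ch^{2\beta+D-2\kappa}$. Take $h=n^{-1/(2\beta+D-2\kappa)}$.
\item For an equispaced design, distinct times are at least $\delta$ apart. So Lemma \ref{interp} applies with $v=Ch^{2\beta+D}(\delta\wedge1)^{-2\gamma}$. Take $h=\{(\delta\wedge1)^{2\gamma}/n\}^{1/(2\beta+D)}$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{T1}]
The lower bound is part of Proposition \ref{lower}. For the upper bound, let $\bar\rho$ be the largest of $1/(n\delta)$, $(\delta^{2\gamma}/n)^{2\beta/(2\beta+D)}$ and $n^{-2\beta/D}$. Then $\bar\rho\asymp\rho_n(\delta)$. Take
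\begin{equation}\label{N}
N=\min(n,\ n\bar\rho\,\delta^{-2\gamma}).
\end{equation}
The definition of $\bar\rho$ gives $N\ge\min\{n,(n\delta^{-2\gamma})^{D/(2\beta+D)}\}$. It follows that $N^{-2\beta/D}\le\bar\rho$. It also follows that $N\ge\delta^{-HD}$, because $a\le a_0$ means exactly that
\begin{equation}\label{a0}
aHD\le1\qquad\text{and}\qquad aH(2\beta+D-2\kappa)\le1.
\end{equation}
Furthermore $N\ge\min(n,\delta^{-1-2\gamma})$. So Proposition \ref{tune}(i) applies with $\alpha=HD$ if $HD>1$, and otherwise with any $\alpha$ strictly between $1$ and $\min(1/a,1+2\gamma)$. Since $\delta^{2\gamma}N/n\le\bar\rho$, it gives the bound $Cn^\iota\bar\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
(i) We have $a^\star>0$ and
$$Ha^\star=\frac{D-\Dr}{2\kappa}\cdot\frac1{2\beta+\Dr}\le\frac1{2\beta+\Dr},$$
which implies \eqref{a0}. The inequality $\Dr\ge D/(2\gamma+1)$ is equivalent to $1-a^\star\ge2\beta/(2\beta+\Dr)$. Thus $a^\star<1$ and $1/(n\delta^\star)\le r_n(\Dr)$. The second term of $\rho_n(\delta^\star)$ equals $r_n(\Dr)$, and the third equals $r_n(D-2\beta)\le r_n(\Dr)$. Theorem \ref{T1} gives the first claim.

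Suppose that the maximum is strict and differs from $D-2\beta$. Then \eqref{N} gives $\mu=D/(2\beta+\Dr)<1$. Also $HD\ne2\gamma+1$, since equality would mean $D/(2\gamma+1)=D-2\kappa$. The $\alpha$ chosen above therefore differs from $2\gamma+1$, and Proposition \ref{tune} removes $n^\iota$.

Suppose that the strict maximum is $D-2\beta$. Then $\beta<\kappa$ and $a^\star=\beta/(\gamma D)$, and
$$a^\star<\min(a_0,\ 1-2\beta/D).$$
For $a$ strictly between these two numbers, \eqref{N} gives $N=n$. Both $\delta^{2\gamma}$ and $1/(n\delta)$ are smaller than $n^{-2\beta/D}$ by a power of $n$, which absorbs $n^\iota$ for small $\iota$.

(ii) Put $s=D/(2\gamma+1)$. The first term of $\rho_n(\delta)$ decreases in $\delta$ and the second is nondecreasing. Both are of order $r_n(s)$ at $\delta=n^{-s/(2\beta+s)}$. Hence
$$\Risk_n(\delta)\ge c\max\{r_n(s),r_n(D-2\beta)\}\qquad\text{for every }\delta.$$
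It remains to treat the case where $D-2\kappa$ is the strict maximum. Then $D>2\kappa$ and $\kappa<\beta$, so $\kappa\le1$ by \eqref{range}. Proposition \ref{lower} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) Apply Proposition \ref{tune}(ii) with $\mu=D/(2\beta+\Do)\le1$. Then
$$N^{-2\beta/D}=r_n(\Do),\qquad\frac{N^{1-2\kappa/D}}n=r_n(\Do)\,n^{\frac{D-2\kappa-\Do}{2\beta+\Do}},\qquad\frac1n=r_n(0).$$
All three are at most $r_n(\Do)$. If the strict maximum is $0$ or $D-2\kappa$, then $\mu<1$ and $D\ne2\kappa$, so $n^\iota$ can be omitted. If it is $D-2\beta$, the last two quantities are smaller than the first by a power of $n$, which absorbs $n^\iota$.

(ii) Proposition \ref{lower} gives the bounds $c\,r_n(0)$ and $c\,r_n(D-2\beta)$. As in the previous proof, it gives $c\,r_n(D-2\kappa)$ whenever $D-2\kappa$ is the strict maximum. These bounds were proved with $X$ and all sampled responses revealed. The alternatives used do not depend on $S$, so the bounds can be averaged over an independent random design.
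\end{proof}

\begin{proof}[Proof of Proposition \ref{avg}]
Choose $m\in\M$ with $m(x)>0$ and $m(z)-m(x)\ge c\,(d(x,z)\wedge1)^\beta$. Let $h=n^{-1/(2\beta+D)}$. With probability at least $1/2$, the ball $B(x,h)$ contains at most $Cnh^D$ sampled covariates. Work on this event. If all the weights vanish, the error is $m(x)$. If at least half of the weight lies outside the ball, the conditional bias is at least $ch^\beta$. Otherwise, since the covariances are nonnegative, the conditional variance is at least $c\sum_tW_t^2\ge c/(nh^D)=ch^{2\beta}$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem}(i)--(ii)]
(i) The assumptions hold at each point of $B(x,r_0/2)$ with $r_0$ halved, and our designs do not depend on the point. So the upper bounds can be integrated.

For the lower bounds, the constant alternatives need no change. By (A1), a maximal $4h$-separated subset of $B(x,r_0/4)$ has of the order of $h^{-D}$ points. Place a bump from Proposition \ref{lower} at each of them. After reducing $c$, every sum of a subfamily of these bumps lies in $\M$. Each bump has squared norm at least $ch^{2\beta+D}$. Switching one bump on or off shifts the Gaussian mean by a vector satisfying \eqref{bump}, so the same divergence and total variation bounds hold. Assouad's lemma \cite[Theorem 2.12]{Ts} bounds the risk below by a constant times the sum of the squared norms, that is, by $ch^{2\beta}$.

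(ii) The first choice of $h$ in Proposition \ref{lower} uses only $\PR(X_0\in B(x,h))\le Ch^D$. If this holds for every $D$, the risk is larger than every negative power of $n$. With a white component we have $\Sigma\ge c\,\mathrm{Id}$. The divergence for a bump is then at most $Cnh^{2\beta+D}$, which gives the lower bound $c\,r_n(D)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{quant}]
The errors are $\varepsilon_t=\mathbf 1\{U_t\le F(y|X_t)\}-F(y|X_t)$. They satisfy (A3)(i). The quantity $\E_*(\varepsilon_t-\varepsilon_s)^2$ is at most the conditional probability that the two indicators differ. So it is at most
$$C|t-s|^{2\gamma}+|F(y|X_t)-F(y|X_s)|\le C|t-s|^{2\gamma}+C\,d(X_s,X_t)^{2\kappa}.$$
Given $(X,\zeta)$, each $\xi_i$ is a centred function of $U$ on $[i,i+2]$, so summability of the maximal correlations gives (A3)(iii). Thus (A3) holds uniformly in $y$, and the upper bounds of Theorems \ref{T2} and \ref{T3} apply to $\widehat F(y|x)$. Finally, $q_u(x)=\int_0^1\mathbf 1\{F(y|x)<u\}\,dy$, so Fubini's theorem gives
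$$\int_0^1|\widehat q_u(x)-q_u(x)|\,du\le\int_0^1|\widehat F(y|x)-F(y|x)|\,dy.$$
Squaring and taking expectations completes the proof.
\end{proof}

\end{document}
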